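# Instance-Optimal Cluster Recovery in the Labeled Stochastic Block Model in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the time needed to cluster the sparse Labeled Stochastic Block Model (LSBM) with at most $s=o(n)$ misclassified nodes in expectation. When the target is strictly inside the statistically feasible range, the answer is $\Theta(n\log(n/s))$ on every instance. In particular, the instance-optimal error exponent is attainable in time linear in the number of nonzero labels, however slowly the degree grows. At large constant degree the time is $O(n)$. To our knowledge, the best previous bound there was $O(n\log n)$, even for detecting two symmetric communities. Our algorithm, Ladder Clustering (LC), knows neither the parameters nor the number of clusters. It replaces spectral initialization by a sequence of growing seed sets whose costs form a geometric series.

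## 1. Introduction

Community detection seeks a partition of nodes from data on their pairwise interactions. The usual test case is the Stochastic Block Model (SBM). Its labeled version, the LSBM (Heimlicher et al., 2012), allows several kinds of interaction.

Yun and Proutiere (2016) identified the divergence that decides whether an LSBM can be clustered with at most $s$ errors. Ariu, Proutiere and Yun (2025) reached this limit in expectation. Their algorithm, IAC, takes $O(n\log^3 n)$ operations, however loose the target and however sparse the data. We ask how the necessary *time* depends on $s$.

One might expect a floor of $n\log n$. When clusters look alike locally, the fastest known methods amplify a random initial correlation of order $n^{-1/2}$. At bounded degree this takes order $\log n$ sweeps over the graph. We show that these sweeps can be avoided.

**The Labeled Stochastic Block Model.** The nodes $v\in\mathcal I=[n]$ have independent memberships $\sigma(v)\in[K]$ with law $\alpha$. Given $\sigma$, the labels $A_{vw}=A_{wv}\in\{0,\dots,L\}$ of distinct pairs are independent, and $A_{vw}=\ell$ with probability $p(\sigma(v),\sigma(w),\ell)>0$. The quantities $K\ge2$, $L$ and $\alpha_k>0$ are fixed. The array $p$ is symmetric in its first two arguments and may depend on $n$. Put $\bar p=\max_{i,j,\ell\ge1}p(i,j,\ell)$ and $d=n\bar p$. We use two assumptions of Ariu et al., with constants $\eta,\epsilon_0>0$:

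- **(A1)** $p(i,j,\ell)\le\eta\,p(i,k,\ell)$ for all $i,j,k,\ell$.
- **(A2)** $\sum_k\sum_{\ell\ge1}(p(i,k,\ell)-p(j,k,\ell))^2\ge\epsilon_0\bar p^2$ for all $i\ne j$.

By (A1) and symmetry, every pair has a nonzero label with probability at least $\bar p/\eta^2$.

**Access to the data.** The *list* of $v$ contains the nodes $w$ with $A_{vw}\ne0$, in increasing order, with their labels. Bucket sort produces these lists from an edge list in linear time. Floating-point operations, memory accesses and biased coin flips have unit cost.

### 1.1. Notation

Let $p(i,k)$ be the label distribution between clusters $i$ and $k$. The divergence of the instance is
$$D=\min_{i\ne j}\min_{y}\max\Big\{\sum_k\alpha_k\,\mathrm{kl}(y(k),p(i,k)),\ \sum_k\alpha_k\,\mathrm{kl}(y(k),p(j,k))\Big\},$$
where each $y(k)$ is a distribution on labels. We write $\varepsilon^\pi(n)$ for the number of errors of an algorithm $\pi$, under the best one-to-one matching of its clusters with the true ones.

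The positive constants $c,C$ depend only on $K,L,\alpha,\eta,\epsilon_0$ and may change between occurrences. Inequalities are asserted for large $n$. "W.o.p." means with probability $1-n^{-\omega(1)}$. The Euclidean norm is $|\cdot|$, and $e_i$ is the $i$-th unit row vector.

### 1.2. Main Results

We recall the statistical limit (Yun and Proutiere, 2016, as stated in Theorem 1.1 of Ariu et al.). Assume (A1), (A2), $d\to\infty$ and $s=o(n)$. Then $\limsup\mathbb E[\varepsilon^\pi(n)]/s\le1$ forces $\liminf nD/\log(n/s)\ge1$.

**A lower bound for every instance.** A *successor query* $(v,w)$ returns the first $w'>w$ in the list of $v$ with its label, or reports that there is none. One query can simulate a step along a list or a lookup of one label.

**Theorem 1.1.** *Assume (A1) and $\bar p=o(1)$. Let $\pi$ be a randomized algorithm that may know $(\alpha,p)$ and accesses the data through $\mathsf Q$ adaptive successor queries. Then*
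$$\mathbb E[\varepsilon^\pi(n)]\ge cn\exp(-C\,\mathbb E[\mathsf Q]/n).$$
*Hence $\mathbb E[\varepsilon^\pi(n)]\le s=o(n)$ requires $\mathbb E[\mathsf Q]=\Omega(n\log(n/s))$.*

**A time-optimal algorithm (upper bound).** Our main result matches this bound. The algorithm only scans lists from their beginning.

**Theorem 1.2.** *Assume (A1), (A2) and $\bar p\le n^{-c_0}$ for a constant $c_0>0$. For $0\le s<n$, put $t=\log(n/s)\in(0,\infty]$ and $\psi=\min\{t,d\}$. Suppose that $\psi\to\infty$ and $\psi=O(\log n)$. Given only $s$, $L$ and the lists, LC satisfies*
$$\mathbb E[\varepsilon^{\rm LC}(n)]\le n\exp\big(-(1-o(1))\min\{2t,\ nD\}\big).$$
*Its running time is $O(n\psi)$, w.o.p. and in expectation.*

If $\liminf nD/\log(n/s)>1$, then LC makes $o(s)$ errors in expectation, and thus at most $s$ with high probability. With Theorem 1.1, the time complexity is therefore $\Theta(n\log(n/s))$.

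In the regime of Ariu et al., namely $d\to\infty$ and $d=O(\log n)$, the choice $s=0$ gives
$$\mathbb E[\varepsilon^{\rm LC}(n)]\le ne^{-(1-o(1))nD}\quad\text{in time }O(nd).\tag{1}$$

**Corollary 1.3.** *Fix $K,L,\alpha,\eta,\epsilon_0$ and $\delta>0$. There is $d_0$ with the following property. Suppose that (A1) and (A2) hold, that $np(i,j,\ell)$ does not depend on $n$ for $\ell\ge1$, and that $d\ge d_0$. Then LC with $s=0$ has expected running time $O(n)$, and $\mathbb E[\varepsilon^{\rm LC}(n)]\le ne^{-(1-\delta)nD}$ for large $n$.*

The idea is as follows. Suppose that $n/M$ seeds have been classified, and grow a tree with about $\sqrt M$ leaves from each. A similar tree grown from a new node has edges to these leaves. With $M^{o(1)}$ oversampling, those edges reveal the node's cluster. So the seed set can be enlarged at cost $n/M^{1/2-o(1)}$, and these costs are summable as $M$ decreases geometrically.

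## 2. Related Work

### 2.1. Fast Community Detection in the SBM

**Detectability.** At bounded degree, Mossel et al. (2018) detect two communities above the Kesten–Stigum threshold in time $O(n\log^2n)$. Abbe and Sandon (2016) achieve $O(n\log n)$ for general SBMs. Hopkins et al. (2026) obtain robust recovery of two communities, at optimal accuracy, in nearly linear time. Corollary 1.3 removes the logarithm, but needs a much stronger signal than these results. Algorithms of bounded radius cannot break the symmetry between clusters (see Kanade et al., 2014).

**Exact recovery.** Wang et al. (2020) reach the threshold for two symmetric communities in time $O(n\log^2n/\log\log n)$. Time linear in the number of edges is known for denser graphs. Condon and Karp (2001) grow a partition greedily at polynomial degree. Feldman et al. (2015) run power iteration on fresh subsamples, using at least order $n\log n$ edges.

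### 2.2. Comparison with Previous Work on Optimal Rates

The closest result is that of Ariu et al. (2025). Statement (1) lowers their running time from $O(n\log^3n)$ to $O(nd)$ and drops their assumption (A3) on rare labels. They write their sufficient condition with "$\ge1$". The estimate behind it is $n\exp(-nD+o(d))$, as in (1). We claim nothing finer when $nD/\log(n/s)\to1$.

The scheme of a rough clustering followed by a likelihood step is standard (Abbe and Sandon, 2015; Yun and Proutiere, 2016; Gao et al., 2017). Zhou and Li (2018), Zhou (2026) and Liu et al. (2026) analyze spectrally initialized versions. The first two also study the prefactor of the error, which we do not.

Subsampling offers a simpler speed-up. Power iteration on about $n/d$ nodes costs about $(n/d)\log n$, which still exceeds the input size when $d=o(\sqrt{\log n})$. This very sparse range, including constant degree, is where our construction is needed most.

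### 2.3. Other Related Work

**Comparing neighborhoods.** Counting edges between two deep neighborhoods is the sphere comparison idea of Abbe and Sandon (2015), whose algorithm takes time $n^{1+O(1/\log d)}$. Gluch et al. (2021) combine random-walk collisions with a learned linear correction, and cluster graphs of outer conductance $\epsilon$ in time $n^{1+O(\epsilon)}$. Our signatures and their whitening build on these ideas. The tree estimate is a second-moment argument in the style of Kesten and Stigum (1966). What we add is the ladder of seed sets, which lets all but a few nodes use shallow trees.

**Adaptive sampling.** Theorem 1.1 is a routine change of measure, in the spirit of Yun and Proutiere (2019).

## 3. Ladder Clustering Algorithm

LC first builds a rough classifier inside a small set of nodes. It then makes one likelihood pass.

**Scales.** From an estimate $\hat p$ of $\bar p$, define
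$$N=\Big\lceil\hat p^{-1}\sqrt{\min\{t,n\hat p\}}\Big\rceil,\quad h=N\hat p,\quad b=\sqrt h,\quad\kappa=\log h,\quad N_r=N(\kappa^6/h)^{r+1}.$$
Let $R$ be the least $r\ge0$ with $N_r\le1$. Put $m=\lceil N^{1/10}\rceil$ and $m_0=\lceil\log^2n\rceil$.

**Workspace.** Let $W$ be the first $(2L+1)N$ nodes, cut into blocks of size $N$. The first $2L$ blocks are the *arenas* $V_{\ell,0},V_{\ell,1}$, for $\ell\in[L]$. The last block contains fixed disjoint seed sets $S_r$ and training sets $T_r$, for $0\le r\le R$, with
$$|S_R|=m_0,\qquad |S_r|=\max\{m,\lceil N_r\rceil\}\ \ (r<R),\qquad|T_r|=m.$$
Put $U=S_{-1}=\mathcal I\setminus W$.

**Trees.** Initially all arena nodes are *free*. The $(\ell,r)$-tree of a root $u$ is grown in $V_{\ell,\,r\bmod2}$. Generation $0$ is $\{u\}$, and the nodes of generations $0,\dots,r-1$ are *expanded* one at a time, in breadth-first order.

To expand $x$, select each free arena node $y$ with $A_{xy}=\ell$ independently with probability $1/b$. The selected nodes become children of $x$ and are never free again. If this would give the tree more than $(\kappa b)^r$ non-root nodes, the selected nodes instead stay free and the tree is *abandoned*.

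The *leaves* are the nodes of generation $r$, and an abandoned tree has none. For $r=0$, the only leaf is $u$.

**Signatures.** Suppose that $S_r$ is partitioned into classes and its trees have been grown. To compute the signature $x_v=(x_v^\ell)_{\ell\in[L]}$ of another node $v$, grow its $(\ell,r)$-tree for each $\ell$. For a class $\mathcal C$, let $E^\ell_v(\mathcal C)$ count the pairs with label $\ell$ that join a leaf of this tree to a leaf of an $(\ell,r)$-tree rooted in $\mathcal C$. The row vector $x_v^\ell$ has entries
$$x_v^\ell(\mathcal C)=\min\Big\{\kappa^{2r+1},\ \frac{E_v^\ell(\mathcal C)}{\hat p\,h^r|\mathcal C|}\Big\}.$$

**Algorithm 1: Ladder Clustering**

1. *Density.* Divide the total length of the first $m_0$ lists by $m_0n$. Round up to a power of two to get $\hat p$.
2. *Ladder.* Partition $S_R$ into singletons and run Algorithm 2 for $r=R,\dots,0$. Let $f$ be the final classification of $T_0\cup U$, with classes $T^i\subset T_0$ and $U^k\subset U$.
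3. *Parameters.* For $\ell\ge1$, set
$$\hat\theta_{ik\ell}=\frac{\#\{(v,w)\in T^i\times U^k:A_{vw}=\ell\}}{|T^i|\,n\hat p}+\kappa^{-1/2}.$$
4. *Reading depth.* Put $\hat F=\min_{i\ne j}\frac12\sum_{k,\ell}(\hat\theta_{ik\ell}^{1/2}-\hat\theta_{jk\ell}^{1/2})^2$. Round $2t/(\hat p\hat F)$ up to a power of two, and let $n_1$ be the smaller of this number and $n$.
5. *Likelihood pass.* Assign each $v\in\mathcal I$ to a class $i$ maximizing
$$\mathrm{score}_v(i)=\sum_{w\in[n_1]\setminus W:\ A_{vw}\ne0}\log\hat\theta_{i,f(w),A_{vw}}-n_1\hat p\sum_{k,\ell}\hat\theta_{ik\ell}.$$

**Algorithm 2: Rung $r$** (input: a partition of $S_r$)

1. *Seeds.* Grow the $(\ell,r)$-trees of all nodes of $S_r$, for all $\ell$. Mark each leaf with the class of its root.
2. *Whitening.* Compute the signatures of $T_r$. With $\gamma=\kappa^{-r-1}$, set
$$\hat\Sigma_\ell=\frac1m\sum_{v\in T_r}(x_v^\ell)^\top x_v^\ell+\gamma^2I,\qquad\|x\|^2=\sum_\ell x^\ell\hat\Sigma_\ell^{-1}(x^\ell)^\top.$$
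3. *Representatives.* Let $\rho=\kappa^{-1/4}$. A training signature is *dense* if at least $\rho m$ training signatures lie within distance $2\rho$ of it. Greedily choose a maximal family of dense signatures at pairwise distances greater than $6\rho$.
4. *Classification.* Compute the signatures of $S_{r-1}$. Assign every node of $T_r\cup S_{r-1}$ to its nearest representative. This partitions $S_{r-1}$.

If an instruction cannot be carried out, for example because the sets do not fit, LC returns a single cluster. Its running time is always polynomial in $n$.

## 4. Theoretical Guarantees

This section states the steps of the analysis, and the appendices prove them. We treat $\hat p\asymp\bar p$ as deterministic, which Appendix B.2 justifies. Then $h\asymp\sqrt\psi$, $n^{c_0}\le N=O(n/h)$ and $R\sim\log N/\log h$. Consequently
$$m_0\le\kappa^R=N^{o(1)},\qquad b^R=N^{1/2+o(1)}.\tag{2}$$
The sets $S_r$ and $T_r$ have total size $O(Rm+N\kappa^6/h)=o(N)$, so they fit in their block.

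We condition on $\sigma$ and assume that it is *balanced*, meaning the following.

- Cluster $k$ makes up a fraction $\alpha_k\pm1/\kappa$ of each arena, each $T_r$, each $S_r$ with $r<R$, and each set $[n']\setminus W$ with $2|W|\le n'\le n$.
- Cluster $k$ makes up a fraction at least $\alpha_k/2$ of $S_R$.

By Hoeffding's inequality, $\sigma$ is balanced w.o.p.

### 4.1. Ladder Initialization

Expanding $x$ *inspects* the pairs between $x$ and the free nodes of the arena. Computing $E_v^\ell$ inspects the pairs of leaves in its definition. The *history* consists of $\sigma$, the coin flips made so far, and the labels of the inspected pairs. Other entries met while scanning a list do not affect the ladder's decisions. Let $\mathcal F$ be the history just before Step 4 of rung $0$.

**Theorem 4.1.** *On an $\mathcal F$-measurable event that holds w.o.p., rung $0$ has exactly $K$ representatives. They can be numbered so that:*

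*(i) $f$ misclassifies at most $Cm/\kappa$ nodes of $T_0$;*

*(ii) for every $v\in\mathcal I$, conditionally on $\mathcal F$ and $(A_{vw})_{w\in U\setminus\{v\}}$, the events $\{f(w)\ne\sigma(w)\}$ for $w\in U\setminus\{v\}$ are independent, and each has probability at most $C/\kappa$.*

The proof has four ingredients.

(a) The rungs use fresh randomness and barely deplete the arenas.

**Lemma 4.2.** *No pair is inspected twice, except that at rung $0$ the $L$ blocks of one signature share their pairs. The only inspected pairs meeting $U$ are those of $U\times S_0$. Until the end of rung $r\ge1$, each arena has at most $N\kappa^{-6r}$ non-free nodes.*

(b) The leaves of a tree retain the membership of its root. Fix $r$ and $\ell$. Let $\Lambda$ be the diagonal matrix of cluster proportions in the arena, and put
$$P=(p(i,k,\ell)/\hat p)_{i,k},\qquad B=P\Lambda.$$
The matrix $B$ is self-adjoint for the inner product defined by $\Lambda$. So it has real eigenpairs $(\lambda_a,\phi_a)$ with $\phi_a^\top\Lambda\phi_{a'}=\mathbf 1\{a=a'\}$. Moreover $P=\sum_a\lambda_a\phi_a\phi_a^\top$ and $|\lambda_a|,|\phi_a|\le C$. For a row vector $x$, define
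$$\langle\!\langle x\rangle\!\rangle^2=\sum_a\frac{(x\phi_a)^2}{\bar\lambda_a^{2r}},\qquad\bar\lambda_a=\max\{|\lambda_a|,\kappa^{-4}\}.$$
Note that $\langle\!\langle e_iB^r\rangle\!\rangle\le C$. Let $z_u(k)$ be $b^{-r}$ times the number of leaves of the $(\ell,r)$-tree of $u$ that belong to cluster $k$. Put $\Delta_u=z_u-e_{\sigma(u)}B^r$.

**Lemma 4.3.** *Given the history before the tree is grown, $\mathbb E\langle\!\langle\Delta_u\rangle\!\rangle^2\le C/\kappa$. Also, $|z_u|_1\le\kappa^r$ and $\langle\!\langle\Delta_u\rangle\!\rangle\le C\kappa^{5r}$ always.*

(c) Signatures concentrate in a suitable norm. Call the input of rung $r$ *good* if $r=R$, or if it has $K$ classes and at most $\kappa^{-1/2}|S_r|$ misclassified nodes. A good input has $J\le\kappa^{r+1}$ classes, each of size at least $cN_r$.

Let $Y$ be the $J\times K$ matrix with rows $y_{\mathcal C}=|\mathcal C|^{-1}\sum_{u\in\mathcal C}z_u$. For a column vector $q$ and a row vector $x$ in $\mathbb R^J$, put
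$$H=B^rPY^\top,\qquad\|q\|_H^2=|Hq|^2+\gamma^2|q|^2,\qquad\|x\|_*=\sup_{q\ne0}\frac{xq}{\|q\|_H}.$$

**Lemma 4.4.** *Suppose that the input is good. For $v\in T_r\cup S_{r-1}$, given the history before $v$ is processed, $\mathbb E\|x_v^\ell-e_{\sigma(v)}H\|_*^2\le C/\kappa$. This norm is always at most $N^{o(1)}$, uniformly in $r$.*

(d) In the same norm, the centers stay apart.

**Lemma 4.5.** *Suppose that the input is good. W.o.p. after Step 1, for all $i\ne j$ there is a label $\ell$ for which $\|(e_i-e_j)H\|_*\ge c$.*

Appendix C shows that Step 2 learns the norm $\|\cdot\|_*$ up to constants. A good input then produces a good output, and Theorem 4.1 follows by induction.

### 4.2. The Likelihood Pass

Theorem 4.1(ii) controls the errors among the neighbors of any given node. One pass is therefore enough.

**Proposition 4.6.** *Uniformly in $v$, the probability that the event of Theorem 4.1 fails or that Step 5 misclassifies $v$ is at most $\exp(-(1-o(1))\min\{2t,nD\})$.*

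Summing over $v$ gives the error bound of Theorem 1.2. Steps 1–4 of Algorithm 1 cost only $O(n\sqrt\psi)$, and the final pass costs $O(n\psi)$.

### 4.3. Technical Challenges in the Linear-Time Analysis

There can be far more rungs than edges at a node, so the rungs cannot be given separate edge samples. We obtain independence by retiring nodes instead.

A tree also raises the eigenvalues of $B$ to the power $r$. Noise in a leading direction can then swamp the signal in a weaker one. Whitening measures each direction on its own scale, and the term $\gamma^2I$ suppresses the directions that are too weak to be reliable. No rank condition or eigenvalue gap is needed.

## 5. Conclusion

Strictly inside the feasible range, clustering a sparse LSBM with at most $s$ expected errors takes time $\Theta(n\log(n/s))$. The instance-optimal exponent is attainable in linear time. These results are asymptotic, and our constants, including $d_0$, are far from practical. We do not know whether time $O(n)$ is possible all the way down to the Kesten–Stigum threshold.

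## A. A Lemma on the Divergence $D$

For $\ell\ge1$, put $\theta_{ik\ell}=\alpha_kp(i,k,\ell)/\hat p$ and $\tilde\theta_{ik\ell}=\theta_{ik\ell}+\kappa^{-1/2}$. Define
$$G_{ij}(\tau;\theta)=\sum_{k}\sum_{\ell\ge1}\big[(1-\tau)\theta_{ik\ell}+\tau\theta_{jk\ell}-\theta_{ik\ell}^{1-\tau}\theta_{jk\ell}^\tau\big],\qquad F(\theta)=\min_{i\ne j}\max_{\tau\in[0,1]}G_{ij}(\tau;\theta).$$
This is the Chernoff–Hellinger divergence of Abbe and Sandon (2015). Its relation to $D$ is known, and we include the short proof.

**Lemma A.1.** *We have $c\le\min_{i\ne j}G_{ij}(1/2;\theta)\le F(\theta)\le C$. Moreover $F(\tilde\theta)=F(\theta)+o(1)$ and $D=(1+o(1))\hat pF(\theta)$.*

*Proof.* The entries of $\theta$ are bounded, and $G_{ij}(1/2;\theta)=\frac12\sum(\theta_{ik\ell}^{1/2}-\theta_{jk\ell}^{1/2})^2$. So (A2) gives the first claim.

The partial derivatives of $x^{1-\tau}y^\tau$ are at most $\eta$ on the convex cone $1/\eta\le x/y\le\eta$. By (A1), this gives the second claim.

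For the third, write the maximum in $D$ as a maximum over convex combinations. The minimax theorem and the Gibbs variational formula give
$$D=\min_{i\ne j}\max_{\tau\in[0,1]}\Big(-\sum_k\alpha_k\log\sum_{\ell=0}^Lp(i,k,\ell)^{1-\tau}p(j,k,\ell)^\tau\Big).$$
The term $\ell=0$ equals $1-\sum_{\ell\ge1}[(1-\tau)p(i,k,\ell)+\tau p(j,k,\ell)]+O(\bar p^2)$. Expanding the logarithm gives $D=\hat pF(\theta)+O(\bar p^2)$. ∎

## B. Performance Analysis of LC: Proof of Theorem 1.2

### B.1. Proof of Proposition 4.6

Work on the event of Theorem 4.1.

*Parameters.* By Theorem 4.1 and Hoeffding's inequality, w.o.p. $f$ errs on a fraction $O(1/\kappa)$ of each of $T_0$ and $U$. The pairs of $T_0\times U$ have not been inspected. Given the whole history, the count in Step 3 is thus a sum of independent indicators. Its mean is $|T^i|n\hat p\,(\theta_{ik\ell}+O(1/\kappa))$, and $|T^i|\ge cm$.

By Bernstein's inequality, a deviation of $|T^i|n\hat p/\kappa$ has probability at most $2\exp(-cmd/\kappa^2)$. So w.o.p., entry by entry,
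$$\hat\theta=\tilde\theta+O(1/\kappa)=\tilde\theta\,(1+O(\kappa^{-1/2})).\tag{3}$$
By Lemma A.1, (3) implies $c\le\hat F\le F(\theta)+o(1)$. Because of the rounding, $n_1$ then lies in a deterministic set of $O(1)$ values. Each of them satisfies
$$n_1\bar p\asymp\psi,\qquad|W|=o(n_1),\qquad n_1D\ge(1-o(1))\min\{2t,nD\}.\tag{4}$$

*The test.* Fix one such value $n_1$, a node $v$ with $\sigma(v)=i$, and $j\ne i$. Let $X_{k\ell}$ count the nodes $w\in[n_1]\setminus W$ with $\sigma(w)=k$ and $A_{vw}=\ell\ge1$. Let $X=\sum_{k,\ell}X_{k\ell}$, and let $X'$ count those among these $X$ nodes that have $f(w)\ne\sigma(w)$.

All ratios $\tilde\theta_{jk\ell}/\tilde\theta_{ik\ell}$ lie in $[1/\eta,\eta]$. Hence, under (3), $\mathrm{score}_v(j)-\mathrm{score}_v(i)$ is at most
$$\Xi=\sum_{k,\ell}X_{k\ell}\log\frac{\tilde\theta_{jk\ell}}{\tilde\theta_{ik\ell}}-n_1\hat p\sum_{k,\ell}(\tilde\theta_{jk\ell}-\tilde\theta_{ik\ell})+2X'\log\eta+C\kappa^{-1/2}(X+\psi).$$
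We bound $\mathbb P(\Xi\ge0\mid\mathcal F)$ without conditioning on (3). Fix $\tau\in[0,1]$. Given $\mathcal F$ and the labels between $v$ and $U$, Theorem 4.1(ii) bounds the expectation of $\eta^{2\tau X'}$ by $e^{CX/\kappa}$.

Given $\mathcal F$, those labels are independent and have their original laws, by Lemma 4.2. Each of the $(\alpha_k+o(1))n_1$ relevant nodes of cluster $k$ therefore contributes to $\mathbb E[e^{\tau\Xi}\mid\mathcal F]$ a factor of at most
$$1+\sum_{\ell\ge1}p(i,k,\ell)\Big(e^{o(1)}(\tilde\theta_{jk\ell}/\tilde\theta_{ik\ell})^\tau-1\Big).$$
Use $1+x\le e^x$, and replace $\theta$ by $\tilde\theta$ at a cost of $o(\psi)$ in the exponent. This gives
$$\mathbb P(\Xi\ge0\mid\mathcal F)\le\exp\big(-n_1\hat p\,G_{ij}(\tau;\tilde\theta)+o(\psi)\big).$$
For the best $\tau$, this is at most $e^{-(1-o(1))n_1D}$ by Lemma A.1. Sum over $j$ and the values of $n_1$, and apply (4). The exceptional events are negligible, because $\min\{2t,nD\}\asymp\psi=O(\log n)$. ∎

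### B.2. Proof of Theorem 1.2

*Density.* Given $\sigma$, the total length of the first $m_0$ lists is a sum of independent variables in $\{0,1,2\}$, with mean of order $m_0d$. By the Chernoff bound, w.o.p. $\hat p$ is one of $O(1)$ deterministic values of order $\bar p$. On that event, the error and the running time are at most their sums over runs with these values fixed in advance. So it suffices to treat a deterministic $\hat p$, and Proposition 4.6 gives the error bound.

*Time.* The following bounds hold w.o.p. They use Chernoff bounds for the numbers of nonzero labels in fixed sets of pairs, and the fact that every rung finds $K$ representatives (Appendix C).

- Step 1 costs $O(d\log^2n)=o(n)$.
- The ladder scans each list $O(1)$ times, and only up to the end of $W$. Indeed, an arena node belongs to at most one tree, and any other node is the root of at most $2L$ trees. The scans cost $O(n+n|W|\bar p)=O(nh)$.
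- Whitening and choosing representatives cost $m^2\,\mathrm{polylog}(n)=o(n)$ over all rungs.
- Finding the nearest representative costs $O(1)$ per node when $r<R$. At rung $R$ it costs $\mathrm{polylog}(n)$ for each of $2m$ nodes.
- Step 3 costs $O(md)=O(Nd)=O(nh)$, and Step 4 costs $O(1)$.
- Step 5 costs $O(n+nn_1\bar p)=O(n\psi)$, by (4).

The total is $O(n\psi)$. The worst-case time is polynomial, so the bound also holds in expectation. ∎

### B.3. Proof of Corollary 1.3

Suppose that no $d_0$ works. Then for each $j$ there is a model with $d_j\ge j$ such that, for infinitely many $n$, either the error bound fails or the expected time exceeds $jnd_j$. Choose an increasing sequence of such sizes $n^{(j)}$ with $d_j\le\log n^{(j)}$. These instances satisfy the hypotheses of Theorem 1.2 with $s=0$ and violate its conclusion. ∎

## C. Proof of Theorem 4.1

We use one consequence of the Azuma–Hoeffding inequality.

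> **(Az)** Consider at least $m$ adapted variables with values in $[0,N^{o(1)}]$ and conditional means at most $C/\kappa$. Their average is at most $(C+1)/\kappa$, except with probability $\exp(-N^{1/10-o(1)})$.

Fix a rung $r$ with a good input. We condition on Step 1 and assume the conclusion of Lemma 4.5.

*Whitening.* By Lemma 4.4 and (Az), w.o.p. for every $\ell$,
$$\frac1m\sum_{v\in T_r}\|x_v^\ell-e_{\sigma(v)}H\|_*^2\le C/\kappa.\tag{5}$$
The triangle inequality then gives, for all $q$,
$$\bigg|\Big(\frac1m\sum_{v\in T_r}(x_v^\ell q)^2\Big)^{1/2}-\Big(\frac1m\sum_{v\in T_r}(Hq)_{\sigma(v)}^2\Big)^{1/2}\bigg|\le C\kappa^{-1/2}\|q\|_H.$$
By balance, the second square root lies between $c|Hq|$ and $|Hq|$. Hence $q^\top\hat\Sigma_\ell q\asymp\|q\|_H^2$. By duality, $x\hat\Sigma_\ell^{-1}x^\top\asymp\|x\|_*^2$ for all $x$.

Let $\mu_i$ be the concatenation over $\ell$ of the vectors $e_iH$. In the algorithm's norm, we obtain three facts.

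1. For $i\ne j$, $\|\mu_i-\mu_j\|\ge c_1$ for a constant $c_1>0$, by Lemma 4.5.
2. The average of $\|x_v-\mu_{\sigma(v)}\|^2$ over $T_r$ is at most $C/\kappa$, by (5).
3. For $v\in S_{r-1}$, the conditional mean of $\|x_v-\mu_{\sigma(v)}\|^2$ is at most $C/\kappa$, by Lemma 4.4.

*Representatives.* Call a training signature *typical* if it lies within $\rho$ of its own center. By fact 2, at most $C\kappa^{-1/2}m<\rho m$ training signatures are atypical. So every dense signature lies within $2\rho$ of a typical one, and hence within $3\rho$ of a center. Conversely, by balance, each cluster has typical signatures, and all of them are dense.

Two signatures within $3\rho$ of the same center are at distance at most $6\rho$. Two that are within $3\rho$ of different centers are at distance at least $c_1-6\rho>6\rho$. The maximal family therefore has exactly one member near each center.

*Classification.* A node with $\|x_v-\mu_{\sigma(v)}\|\le c_1/4$ is classified correctly. By fact 3 and Markov's inequality, each node of $S_{r-1}$ is misclassified with conditional probability at most $C/\kappa$. By (Az), the misclassified fraction is w.o.p. at most $(C+1)/\kappa\le\kappa^{-1/2}$. So the next input is good.

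The definition of a good input involves no constant, so the constants do not accumulate from rung to rung. The failure bounds are uniform in $r$, and there are $O(\log n)$ rungs. Thus, w.o.p., facts 1–3 and the description of the representatives hold at every rung. At rung $0$, fact 2 gives (i).

For (ii), note that given $\mathcal F$, the value $f(w)$ depends only on the pairs $\{w\}\times S_0$. These families are disjoint and uninspected, which gives independence. If $v\notin S_0$, the extra conditioning does not involve them.

If $v\in S_0$, the conditioning fixes one pair in each family. Resampling that pair changes at most one coordinate in each block of $x_w$, by at most $C/(\hat pN_0)=C\kappa^{-6}$. Since $\hat\Sigma_\ell\succeq\kappa^{-2}I$, the change has norm at most $C\kappa^{-5}$. Fact 3 therefore survives the conditioning, and (ii) follows. ∎

## D. Proofs of the Lemmas

### D.1. Proof of Lemma 4.2

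A node of $S_r$ is a root only at rungs $r+1$ and $r$, which use different arenas. A training node is a root at one rung only. So a root is expanded into each arena at most once.

An arena node is expanded at most once, after it has ceased to be free. Its partners in that expansion are free, so they have not been expanded. Hence no pair occurs in two expansions.

For $r\ge1$, leaves are never expanded and each belongs to one tree. So a pair of leaves is inspected at most once. Rung $0$ inspects $S_0\times(T_0\cup U)$, which involves no arena node. This proves the first two claims.

Rung $r'\ge1$ grows at most $3(m+N_{r'-1})$ trees in an arena, and each takes at most $(\kappa b)^{r'}$ nodes. Also $N_{r'-1}(\kappa b)^{r'}=N(\kappa^7/b)^{r'}$. Summing over $r'\ge r$ and using (2), the number of non-free nodes is at most
$$3Rm(\kappa b)^R+6N(\kappa^7/b)^r\le N^{3/5+o(1)}+6N(\kappa^7/b)^r\le N\kappa^{-6r}.$$
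The last step uses $\kappa^{6R}=N^{o(1)}$ and $12\kappa^{13}\le b$. ∎

### D.2. Proof of Lemma 4.3

For $r=0$ we have $\Delta_u=0$, so let $r\ge1$ and $i=\sigma(u)$. The two sure bounds follow from the size cap and $\bar\lambda_a\ge\kappa^{-4}$.

Suppose that a node of cluster $j$ is expanded. By Lemma 4.2, given the history, its number of selected nodes in cluster $k$ is binomial. The mean is $b\,(B_{jk}+O(\kappa^{-6r}))$ and the variance is at most $Cb$.

Define an auxiliary process that follows the tree but ignores abandonment. At abandonment it keeps the nodes just selected, and afterwards it uses artificial independent Poisson offspring with means $bB_{jk}$. The same moment bounds then hold at every expansion.

Let $z^{(g)}$ be its vector of cluster counts in generation $g$, divided by $b^g$. Then $\mathbb E|z^{(g)}|_1\le C^g$, and
$$z^{(g)}=z^{(g-1)}B+\xi_g+\omega_g,\qquad|\omega_g|\le C\kappa^{-6r}|z^{(g-1)}|.$$
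Here $b^g\xi_g$ is the sum of the centered offspring vectors of generation $g-1$. These are martingale differences, so
$$\mathbb E|\xi_g|^2\le b^{-2g}\cdot Cb\cdot(Cb)^{g-1}=(C/b)^g.$$
By induction, $\|z^{(g)}\|_{L^2}\le C^g$. Unrolling the recursion gives
$$(z^{(r)}-e_iB^r)\phi_a=\sum_{g=1}^r\lambda_a^{r-g}(\xi_g+\omega_g)\phi_a.$$
We have $|\lambda_a|^{r-g}/\bar\lambda_a^r\le\kappa^{4g}$. By Minkowski's inequality,
$$\big(\mathbb E\langle\!\langle z^{(r)}-e_iB^r\rangle\!\rangle^2\big)^{1/2}\le C\sum_{g=1}^r\kappa^{4g}\big((C/b)^{g/2}+C^g\kappa^{-6r}\big)\le\frac{C\kappa^4}{\sqrt b}+C\Big(\frac C{\kappa^2}\Big)^r\le\frac C\kappa.$$

If the tree is not abandoned, then $z_u=z^{(r)}$. If it is, then $\langle\!\langle\Delta_u\rangle\!\rangle=\langle\!\langle e_iB^r\rangle\!\rangle\le C$. By Markov's inequality, abandonment has probability at most $(\kappa b)^{-r}\sum_{g=1}^r(Cb)^g\le C/\kappa$. ∎

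### D.3. Proof of Lemma 4.4

Write
$$x_v^\ell-e_{\sigma(v)}H=\Delta_vPY^\top+\nu,\qquad\nu=x_v^\ell-z_vPY^\top.$$

*The first term.* It vanishes when $r=0$, so let $r\ge1$. Fix $q$ and expand $\chi=PY^\top q=\sum_a\chi_a\phi_a$. The rows of $Y$ have norm at most $\kappa^r$, so $|\chi|\le C\sqrt J\kappa^r|q|\le C\kappa^{2r}|q|$. Since $Hq=\sum_a\lambda_a^r\chi_a\phi_a$, the Cauchy–Schwarz inequality gives
$$(\Delta_v\chi)^2\le\langle\!\langle\Delta_v\rangle\!\rangle^2\sum_a\bar\lambda_a^{2r}\chi_a^2\le\langle\!\langle\Delta_v\rangle\!\rangle^2\big(|Hq|^2+C\kappa^{-4r}|q|^2\big).$$
As $\kappa^{-4r}\le\gamma^2$, we get $\|\Delta_vPY^\top\|_*\le C\langle\!\langle\Delta_v\rangle\!\rangle$. Now apply Lemma 4.3.

*The second term.* Condition also on the tree of $v$. By Lemma 4.2, $E_v^\ell(\mathcal C)$ is a sum of independent indicators. Its normalizer satisfies
$$\hat ph^r|\mathcal C|\ge c\,\hat ph^rN_r=c\,\kappa^{6r+6}.$$
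The normalized count has mean $z_vPy_{\mathcal C}^\top\le C\kappa^{2r}$, and hence variance at most $C\kappa^{-4r-6}$. The truncation level exceeds this mean, so truncation only reduces the deviation from it. Since $\|\nu\|_*\le|\nu|/\gamma$,
$$\mathbb E\|\nu\|_*^2\le\kappa^{2r+2}\cdot J\cdot C\kappa^{-4r-6}\le C\kappa^{-r-3}.$$

Finally, $\|e_iH\|_*\le1$, and $\|x_v^\ell\|_*\le\sqrt J\kappa^{2r+1}/\gamma=N^{o(1)}$ by (2). ∎

### D.4. Proof of Lemma 4.5

We first show that w.o.p., for each $\ell$, there are distinct classes $\mathcal C_1,\dots,\mathcal C_K$ such that the vectors $\delta_k=y_{\mathcal C_k}-e_kB^r$ satisfy
$$\langle\!\langle\delta_k\rangle\!\rangle\le C\kappa^{-1/2}.\tag{6}$$

For $r<R$, take the $K$ classes of the input. By Lemma 4.3, (2) and (Az), the average of $\langle\!\langle\Delta_u\rangle\!\rangle^2$ over $S_r$ is w.o.p. at most $C/\kappa$. Each class holds a constant fraction of $S_r$, and a fraction $O(\kappa^{-1/2})$ of its members is misclassified. The triangle and Cauchy–Schwarz inequalities give (6).

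For $r=R$, at least $c\log^2n$ singletons belong to cluster $k$. By Lemma 4.3 and Markov's inequality, each satisfies (6) with conditional probability at least $1/2$. So w.o.p. one of them does.

Next we decompose $\delta_k=\zeta_kB^r+\zeta_k'$, defining $\zeta_k$ and $\zeta_k'$ on the eigenbasis:

- if $|\lambda_a|\ge\kappa^{-4}$, set $\zeta_k\phi_a=\delta_k\phi_a/\lambda_a^r$ and $\zeta_k'\phi_a=0$;
- otherwise, set $\zeta_k\phi_a=0$ and $\zeta_k'\phi_a=\delta_k\phi_a$.

By (6), the $K$ chosen rows of $Y$ form the matrix $(I+Z)B^r+Z'$, where
$$\|Z\|_{\rm op}\le C\kappa^{-1/2},\qquad\|Z'\|_{\rm op}\le C\kappa^{-4r-1/2}.$$

Now fix $i\ne j$. By (A2), there are $\ell$ and $k$ with $|P_{ik}-P_{jk}|\ge c$. Since $P=\sum_a\lambda_a\phi_a\phi_a^\top$ with bounded factors, some eigenpair $(\lambda,\phi)$ has $|\lambda|\ge c$ and $|\phi(i)-\phi(j)|\ge c$. Let $q$ vanish outside the chosen classes, and on them put
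$$q=\lambda^{-2r-1}(I+Z^\top)^{-1}\Lambda\phi.$$
Then $|q|\le C^{r+1}$, so $\gamma|q|\le1$. Using $P(B^\top)^r\Lambda=B^{r+1}$, we obtain
$$Hq=\lambda^{-2r-1}B^{2r+1}\phi+B^rPZ'^\top q=\phi+O(C^{r+1}\kappa^{-4r-1/2})=\phi+O(\kappa^{-1/2}),$$
uniformly in $r$. Thus $\|q\|_H\le C$ and $|(e_i-e_j)Hq|\ge c$. ∎

## E. Proof of Theorem 1.1

Here we do not condition on balance. View a query $(v,w)$ as revealing $A_{v,w+1},A_{v,w+2},\dots$ in turn, up to the first nonzero label. Let $\Pi_v$ be the number of distinct revealed pairs that contain $v$.

Given $\sigma$ and the past, each new pair has a nonzero label with probability at least $\bar p/\eta^2$. Each query reveals at most one nonzero label. Therefore
$$\bar p\sum_v\mathbb E[\Pi_v]\le2\eta^2\,\mathbb E[\mathsf Q].\tag{7}$$

Fix $v\ne w$. For $i=1,2$, condition on $\sigma(w)=1$ and $\sigma(v)=i$. Let $\mathbb P_i$ be the resulting joint law of the other memberships, the algorithm's randomness and the revealed labels. Bounding $\mathrm{kl}$ by the $\chi^2$-divergence and using (A1) gives $\mathrm{kl}(p(1,k),p(2,k))\le C\bar p$. By the chain rule,
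$$\mathrm{KL}(\mathbb P_1,\mathbb P_2)\le C\bar p\,\mathbb E_1[\Pi_v]\le C\bar p\,\mathbb E[\Pi_v]/\alpha_1^2.$$
The Bretagnolle–Huber inequality states that $\mathbb P_1(\mathcal E)+\mathbb P_2(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_1,\mathbb P_2)}$ for every event $\mathcal E$. Apply it to the event that the output separates $v$ from $w$. It follows that the output is wrong about whether $v$ and $w$ share a cluster with probability at least $c\exp(-C\bar p\,\mathbb E[\Pi_v])$.

Every such wrong pair contains a misclassified node. So there are at most $2(n-1)\varepsilon^\pi(n)$ wrong ordered pairs. Summing over pairs, and then using Jensen's inequality and (7), we get
$$\mathbb E[\varepsilon^\pi(n)]\ge c\sum_v\exp(-C\bar p\,\mathbb E[\Pi_v])\ge cn\exp(-C\,\mathbb E[\mathsf Q]/n).\qquad\blacksquare$$
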